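# Client Selection Removes the Heterogeneity Error in Federated Policy Optimization: An Approximation Scheme and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Reinforcement Learning (FRL) trains one policy to maximize the average return of $N$ clients whose environments differ. The problem is NP-hard, and the known global guarantees for federated policy iteration and policy gradient stop at an error that grows with the heterogeneity. This paper shows that selecting clients separately for each state removes that error, and determines what a good selection costs. Let $S$ and $A$ be the numbers of states and actions, $H$ the effective horizon, and $C$ the one-step concentrability coefficient from the theory of approximate policy iteration. For fixed $C$ and $H$ and arbitrary heterogeneity, we give a polynomial-time approximation scheme for the FRL objective. With a bounded number of clients, it finds an $\epsilon$-optimal policy in time $(SA)^{O(C^2H/\epsilon^2)}$, and this exponent is optimal under the Gap Exponential Time Hypothesis. One more factor of $H$ in the exponent makes the time polynomial in $N$ as well. We also prove that $O(CH\log A/\epsilon^2)$ clients suffice to represent the whole population, whatever $S$ and $N$ are, and that no selection rule can improve this bound in the worst case.

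## 1 Introduction

In Federated Reinforcement Learning (FRL), many clients train a common policy while each interacts only with its own environment. The environments of different vehicles, robots or patients rarely coincide, so the usual goal is a stationary policy that maximizes the average return over the clients (Jin et al., 2022). Two questions follow. Can the optimum of this objective be reached when the environments are far apart? Which clients, and how many, must take part?

Existing analyses answer the first question only in part. The guarantees for QAvg (Jin et al., 2022), FedSARSA (Zhang et al., 2024) and federated softmax policy gradient (Labbi et al., 2026) contain an error term that grows with the heterogeneity and does not vanish with training. Wang et al. (2024) allow arbitrary heterogeneity, but reach only a stationary point. Zhu et al. (2024) obtain global optimality when all clients share one transition kernel. In operations research the objective is called the weighted value problem and is known to be NP-hard (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021). It is treated there by integer programming, by heuristics, or by local search (Su and Petrik, 2023).

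Xie and Song (2023) brought client selection into this picture. They bounded the error of Federated Approximate Policy Iteration (FAPI) by a term of order $\kappa/(1-\gamma)^4$, where $\kappa$ measures the distance between transition kernels and $\gamma$ is the discount factor. Part of their bound shrinks when the selected clients are close to the averaged environment. However, a term proportional to $\kappa$ remains under every selection, and their analysis does not say how many clients are needed.

The centralized theory of approximate policy iteration is organized around another parameter, the one-step (or pushforward) concentrability coefficient $C$ (Munos, 2003; Xie and Jiang, 2021). It is small for low-rank dynamics and for noisy dynamics in low dimension, and it does not require the environments to be close. We show that $C$ controls both the time and the number of clients needed to reach the global optimum, at every level of heterogeneity.

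**Contributions.** Write $H=1/(1-\gamma)$ and scale returns to $[0,1]$.

1. We prove an error bound with no heterogeneity term for a version of FAPI that selects one client per state (Theorem 4). Every FRL system has a selection rule under which this algorithm approaches the global optimum.
2. We show how to find such a rule. This yields an $\epsilon$-optimal policy in time $A^{O(C^2H^2/\epsilon^2)}$ or $(2^NA)^{O(C^2H/\epsilon^2)}$, up to polynomial factors (Theorem 7). To our knowledge, it is the first polynomial-time approximation scheme for this objective that leaves the heterogeneity and the numbers of states, actions and clients unrestricted.
3. Under the Gap Exponential Time Hypothesis, the exponent $C^2H/\epsilon^2$ is optimal in all three parameters, and concentrability of occupancy measures alone admits no approximation scheme (Theorem 9).
4. The worst-case number of clients needed is $\Theta(CH\log A/\epsilon^2)$, where the lower bound assumes $A\ge\mathrm{poly}(1/\epsilon)$ (Theorems 8 and 10).

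## 2 Background

Section 2.1 fixes the objective, and Section 2.2 defines concentrability.

### 2.1 Federated Reinforcement Learning

Client $n\in[N]$ has a weight $q_n>0$, with $\sum_nq_n=1$, and a Markov Decision Process (MDP) $(\mathcal S,\mu,\mathcal A,P_n,\mathcal R,\gamma)$. Only the kernel $P_n$ depends on the client. We write $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$, and we assume $\mathcal R(s,a)\in[0,1]$. Policies are stationary and may be stochastic. The normalized value functions are

$$V_n^\pi(s)=(1-\gamma)\,\mathbb E_{\pi,P_n}\Big[\sum_{l\ge0}\gamma^l\mathcal R(s_l,a_l)\,\Big|\,s_0=s\Big],$$

$$Q_n^\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma\langle P_n(\cdot|s,a),V_n^\pi\rangle .$$

Both take values in $[0,1]$. The FRL problem is

$$\max_\pi\ \eta(\pi),\qquad \eta(\pi)=\sum_{n=1}^Nq_n\eta_n(\pi),\qquad \eta_n(\pi)=\langle\mu,V_n^\pi\rangle. \tag{1}$$

Fix a maximizer $\pi^*$. A policy $\pi$ is $\epsilon$-optimal if $\eta(\pi)\ge\eta(\pi^*)-\epsilon$.

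Let $P_n^\pi(s'|s)=\sum_a\pi(a|s)P_n(s'|s,a)$ and $\mathcal R^\pi(s)=\sum_a\pi(a|s)\mathcal R(s,a)$. The discounted occupancy $d_n^\pi$ is the unique solution of

$$d=(1-\gamma)\mu+\gamma\,dP_n^\pi. \tag{2}$$

It is a distribution on $\mathcal S$ and satisfies $\eta_n(\pi)=\langle d_n^\pi,\mathcal R^\pi\rangle$. We abbreviate $d_n^{\pi^*}$ to $d_n^*$.

### 2.2 Concentrability

**Definition 1.** An FRL system is *$C$-concentrable* if some distribution $\nu$ on $\mathcal S$ satisfies $\mu\le C\nu$ and $P_n(\cdot|s,a)\le C\nu$ for all $n,s,a$.

The least such $C$ is

$$\sum_{s'}\max\Big\{\mu(s'),\ \max_{n,s,a}P_n(s'|s,a)\Big\}, \tag{3}$$

with $\nu$ proportional to the summand. Thus every system is $S$-concentrable. By (2), all occupancies are at most $C\nu$. In the following two cases, $C$ depends on neither $S$ nor $N$.

- Suppose $\mu$ and all the rows $P_n(\cdot|s,a)$ span a space of dimension $d$. Choose $d$ of them that form a basis of maximal volume. By Cramer's rule, each of the others has coefficients in $[-1,1]$, so it is dominated by the sum of the basis. Hence $C\le d$.
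- Suppose the next state is a fixed discretization of $f_n(s,a)+\mathcal N(0,\sigma^2I_d)$, where the maps $f_n$ into $[0,1]^d$ are arbitrary. Integrating the upper envelope of the Gaussian densities gives $C\le1+(1+1/(\sigma\sqrt{2\pi}))^d$.

## 3 Error Bound of FAPI with State-wise Client Selection

We first explain why the selection should depend on the state, and then bound the error of an algorithm in which it does.

### 3.1 Selection That Ignores the State

In tabular FAPI, each selected client improves the current policy greedily in its own MDP, and the server averages the resulting policies.

**Proposition 2.** *There is a $5$-concentrable system with two clients on which tabular FAPI, with exact local evaluation and improvement, has $\eta(\pi^t)=\eta(\pi^*)/2>0$ for every $t\ge1$. This holds for every choice of clients and aggregation weights in every round.*

The proof is in Appendix A. In that system each client influences the policy at a state that it never visits.

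### 3.2 Federated Policy Improvement

We give each client a *score* $\hat d_n(s)\ge0$ at each state and select clients in proportion to their weighted scores.

> **Algorithm 1: FAPI with state-wise client selection**
>
> **Input:** scores $\hat d_1,\dots,\hat d_N$, a tilt $\lambda\in[0,1]$, and a number of rounds $T$.
>
> 1. Set $W(s)=\sum_nq_n\hat d_n(s)$ and $\alpha=\sqrt{8\ln A/T}$. Let $\pi^0$ be uniform. States with $W(s)=0$ keep the uniform policy throughout.
> 2. For $t=0,\dots,T-1$ and each state $s$ with $W(s)>0$:
>    - The server selects one client, choosing $n$ with probability $q_n\hat d_n(s)/W(s)$.
>    - That client evaluates $\pi^t$ and uploads $G^t(s,\cdot)\in[0,1]^{\mathcal A}$, which is within $\delta$ of $(1-\lambda V_n^{\pi^t}(s))\,Q_n^{\pi^t}(s,\cdot)$ in sup-norm.
>    - The server sets $\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp(\alpha G^t(s,a))$.

All clients together upload at most $SA$ numbers per round. We measure the quality of the scores by

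$$\chi_n^2=\sum_s\frac{(\hat d_n(s)-d_n^*(s))^2}{d_n^*(s)},\qquad \chi^2=\sum_nq_n\chi_n^2,$$

with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The next lemma is a version of the performance difference lemma (Kakade and Langford, 2002) that tolerates errors in the occupancy.

**Lemma 3.** *Let $\pi$ be any policy, and put $\Delta_n(s)=\langle\pi^*(\cdot|s)-\pi(\cdot|s),Q_n^\pi(s,\cdot)\rangle$. For every $\lambda\in[0,1]$,*

$$\eta_n(\pi^*)-\eta_n(\pi)\le H\big\langle\hat d_n,(1-\lambda V_n^\pi)\Delta_n\big\rangle+\frac\lambda2+\frac{H\chi_n^2}{2\lambda}.$$

The proof is in Appendix B.

### 3.3 Bounding the Distance to the Optimum

**Theorem 4.** *In every FRL system, Algorithm 1 satisfies*

$$\eta(\pi^*)-\frac1T\sum_{t=0}^{T-1}\mathbb E\,\eta(\pi^t)\le H(1+\chi)\left(\sqrt{\frac{\ln A}{2T}}+2\delta\right)+\frac\lambda2+\frac{H\chi^2}{2\lambda}.$$

*In particular, with $\hat d_n=d_n^*$ and $\lambda=0$, the error is at most $H\sqrt{\ln A/(2T)}+2H\delta$.*

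The proof is in Appendix C. It runs one expert algorithm per state, as in Even-Dar et al. (2009).

**Remark 5.** Bagnell et al. (2003) showed, for finite horizons, that knowing the state distributions of a good policy makes policy search tractable even under partial observability. Su and Petrik (2023) weight the models by the occupancies of the *current* policy, which leads to a local optimum. The new ingredient in Theorem 4 is the tilt $1-\lambda V_n$, which slightly favors clients that are doing badly. With $\lambda=\chi\sqrt H\le1$, inaccurate scores cost $\chi\sqrt H$, whereas the direct estimate gives $\chi H$. This saving produces the optimal exponent below.

## 4 Federated Policy Optimization without Heterogeneity Error

The ideal scores depend on the unknown policy $\pi^*$. We now show that good scores for all clients are determined by the actions of $\pi^*$ at a few random states. There are few enough of these actions to enumerate them.

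### 4.1 Client Selection Metric

A *probe* is a random list $\omega=(s_j,u_j)_{j=1}^X$. Its length is geometric on $\{0,1,\dots\}$ with mean $C\gamma H$. The states $s_j$ have law $\nu$, the numbers $u_j$ are uniform on $[0,1]$, and all these variables are independent. A *labeling* of the probe is a vector $\mathbf a\in\mathcal A^X$.

Client $n$ computes its *response* $p_n(\omega,\mathbf a)$ by starting from $p=\mu$ and applying, for $j=1,\dots,X$,

$$p\leftarrow P_n(\cdot|s_j,a_j)\quad\text{if }u_jC\nu(s_j)\le p(s_j).$$

Otherwise $p$ is left unchanged. Every response is a distribution on $\mathcal S$ bounded by $C\nu$.

**Lemma 6.** *If the labels are drawn independently as $a_j\sim\pi(\cdot|s_j)$, then $\mathbb E\,p_n(\omega,\mathbf a)=d_n^\pi$ for every client $n$.*

The proof is in Appendix D. The point is that one labeled probe serves every client, however different their dynamics are. The construction combines common random numbers (Ng and Jordan, 2000) with rejection sampling, used as in smoothed online learning (Haghtalab et al., 2021). Random samples of states have been used to represent a single smooth MDP by Rust (1997) and Krishnamurthy et al. (2025).

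### 4.2 Implementation

> **Algorithm 2: Search over selection rules**
>
> **Input:** $C$, $\nu$, and $\epsilon\in(0,1]$.
>
> 1. Build a list of score profiles $(\hat d_1,\dots,\hat d_N)$ in one of two ways.
>    - **Variant I.** Draw $M=\lceil64CH/\epsilon^2\rceil$ independent probes $\omega_i$. Abort if their total length exceeds $4MCH$. For every joint labeling $(\mathbf a_1,\dots,\mathbf a_M)$, list the profile
>    $$\hat d_n=\frac1M\sum_{i=1}^Mp_n(\omega_i,\mathbf a_i).$$
>    - **Variant II.** Draw $M=\lceil64C^2H/\epsilon^2\rceil$ independent states $s_j\sim\nu$. For every $\mathbf a\in\mathcal A^M$ and all $J_1,\dots,J_N\subseteq[M]$, list the profile
>    $$\hat d_n=(1-\gamma)\mu+\frac{\gamma C}M\sum_{j\in J_n}P_n(\cdot|s_j,a_j).$$
> 2. Run Algorithm 1 on every profile, with $\lambda=\epsilon/8$, $T=\lceil128H^2\ln A/\epsilon^2\rceil$ and exact evaluation.
> 3. Return the iterate with the largest $\eta$ over all runs.

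**Theorem 7.** *In every $C$-concentrable system, each variant of Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1/2$. Up to a factor polynomial in $S,A,N,C,H$ and $1/\epsilon$, the number of arithmetic operations is at most*

$$A^{260\,C^2H^2/\epsilon^2}\quad\text{for Variant I},\qquad (2^NA)^{65\,C^2H/\epsilon^2}\quad\text{for Variant II}.$$

The proof is in Appendix E. Taking the best of $r$ repetitions reduces the failure probability to $2^{-r}$.

Guessing an optimal solution on a sample is the exhaustive sampling method for dense constraint satisfaction (Arora et al., 1999). For general dense problems over large alphabets, however, quasi-polynomial time is necessary under the Exponential Time Hypothesis (Aaronson et al., 2014). The exponents in Theorem 7 do not involve $A$, because the sample only has to estimate state occupancies.

### 4.3 Number of Clients

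Probes also show that a small cohort can stand in for the population.

**Theorem 8.** *In a $C$-concentrable system, draw clients $n_1,\dots,n_K$ independently from $q$. Then*

$$\mathbb E\sup_\pi\Big|\frac1K\sum_{k=1}^K\eta_{n_k}(\pi)-\eta(\pi)\Big|\le6\sqrt{\frac{CH\ln A}K}.$$

The proof is in Appendix F. A union bound over deterministic policies alone would have $S$ in place of $CH$.

The cohort is itself a $C$-concentrable system. Take $K=\lceil576\,CH\ln A/\epsilon^2\rceil$ and solve the cohort's problem to expected error $\epsilon/2$ by repeating Variant I. The result has expected error at most $\epsilon$ for (1). No other client is contacted, and once the cohort is drawn the running time does not depend on $N$.

### 4.4 Limitations

The results concern tabular policies and clients that can compute with their own kernels. We do not optimize the number of environment samples. The exponents in Theorem 7 are too large for direct use, and Section 5 shows that growth of this kind is inherent. When $N$ is unbounded, our upper and lower bounds on the exponent agree in $C$ and $\epsilon$ but differ by a factor of $H$.

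## 5 Lower Bounds

This section shows that neither the exponent nor the cohort size can be reduced in general.

### 5.1 Running Time

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form.

**Gap-ETH.** There are constants $\alpha_0,\beta>0$ and $D_0$ with the following property. Consider 3-CNF formulas with $v$ clauses in which each variable occurs at most $D_0$ times. No bounded-error randomized algorithm running in time $O(2^{\alpha_0v})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\beta v$ clauses.

**Theorem 9.** *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that the following hold for every rational $\gamma\in[1/2,1)$ and every $\epsilon\in(0,\epsilon_0]$.*

*(a) Let $C\ge12$. No randomized algorithm finds an $\epsilon$-optimal policy with probability at least $1/2$, in time $O\big((SA)^{cC^2H/\epsilon^2}\big)$, in all $C$-concentrable systems with at most $C^2H^2$ clients. The hidden constant may depend on $C,\gamma,\epsilon$.*

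*(b) No randomized polynomial-time algorithm finds an $\epsilon$-optimal policy with probability at least $1/2$ in all two-client systems that satisfy $\sum_s\max_{n,\pi}d_n^\pi(s)\le6$.*

The proof is in Appendix G. Together with Variant II, part (a) shows that the best exponent is $\Theta(C^2H/\epsilon^2)$ whenever the number of clients is capped at a constant $N\ge C^2H^2$. Part (b) shows that Definition 1 cannot be weakened to a condition on occupancies.

### 5.2 Number of Clients

**Theorem 10.** *There is a constant $c>0$ with the following property. Let $C\ge6$, $\gamma\ge1/2$, $\epsilon\le1/96$, $A\ge\epsilon^{-24}$ and $K\le c\,CH\ln A/\epsilon^2$. Then there is a family of $C$-concentrable systems with $A$ actions such that:*

*(a) Every algorithm that adaptively contacts at most $K$ clients has expected error at least $2\epsilon$ on some system in the family, even if it learns the whole MDP of each contacted client.*

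*(b) In every system of the family and for every set of at most $K$ clients, there are two policies that have equal returns on each selected client but whose values of $\eta$ differ by at least $4\epsilon$.*

The proof is in Appendix H. Part (b) covers selection rules that inspect all environments and reweight the chosen ones. In the worst case, then, random sampling is an optimal way to form the cohort. The benefit of selection lies in deciding which client is heard at which state.

## 6 Conclusion

Environment heterogeneity does not force an error on federated policy iteration once clients are selected state by state. Under one-step concentrability, a suitable selection can be found in polynomial time for each fixed accuracy and horizon, using a number of clients that is independent of the population and of the state space. The cohort size is optimal in the worst case, and so is the exponent of the running time for bounded populations under Gap-ETH. The remaining factor of $H$ for unbounded populations and the extension to function approximation are open.

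## Appendices

### A Proof of Proposition 2

The states are an initial state, two states $x_1,x_2$, and absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere. The actions are $1$ and $2$, and the two clients have equal weights. Client $n$ moves from the initial state to $x_n$. At both $x_1$ and $x_2$, it moves to *win* under action $n$ and to *lose* otherwise. There are five states, so $C\le5$. We have

$$\eta(\pi)=\tfrac12\gamma^2\big(\pi(1|x_1)+\pi(2|x_2)\big),\qquad\eta(\pi^*)=\gamma^2.$$

Every local or averaged value function equals $1$ at *win* and $0$ at *lose*. The greedy policy of client $n$ therefore plays $n$ at both $x_1$ and $x_2$. Any average of these policies has $\pi(\cdot|x_1)=\pi(\cdot|x_2)$, and so has value $\gamma^2/2$. ∎

### B Proof of Lemma 3

We drop the index $n$ and write $V=V_n^\pi$. Let $\phi(x)=x-\lambda x^2/2$. If $a\sim\pi^*(\cdot|s)$ and $s'\sim P(\cdot|s,a)$, then

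$$V(s)+\Delta(s)=\mathbb E\big[(1-\gamma)\mathcal R(s,a)+\gamma V(s')\big].$$

Since $\phi$ is quadratic and concave,

$$\phi(V(s))+(1-\lambda V(s))\Delta(s)-\frac\lambda2\Delta(s)^2=\phi\big(V(s)+\Delta(s)\big)\ge\mathbb E\big[(1-\gamma)\phi(\mathcal R(s,a))+\gamma\phi(V(s'))\big].$$

Average over $s\sim d^*$. By (2),

$$\gamma\,\mathbb E\,\phi(V(s'))=\langle d^*,\phi(V)\rangle-(1-\gamma)\langle\mu,\phi(V)\rangle,$$

so the terms $\langle d^*,\phi(V)\rangle$ cancel. On $[0,1]$ we have $x-\lambda/2\le\phi(x)\le x$. Hence $\mathbb E\,\phi(\mathcal R(s,a))\ge\eta_n(\pi^*)-\lambda/2$ and $\langle\mu,\phi(V)\rangle\le\eta_n(\pi)$. This gives

$$\langle d^*,(1-\lambda V)\Delta\rangle-\frac\lambda2\langle d^*,\Delta^2\rangle\ge\frac1H\Big(\eta_n(\pi^*)-\eta_n(\pi)-\frac\lambda2\Big). \tag{4}$$

For $\lambda=0$, the lemma follows from (4) if $\chi_n=0$ and is vacuous otherwise. For $\lambda>0$, we may assume $\chi_n<\infty$. The Cauchy–Schwarz inequality and $|1-\lambda V|\le1$ give

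$$\langle d^*-\hat d,(1-\lambda V)\Delta\rangle\le\chi_n\sqrt{\langle d^*,\Delta^2\rangle}\le\frac\lambda2\langle d^*,\Delta^2\rangle+\frac{\chi_n^2}{2\lambda}.$$

The left side of (4) is therefore at most $\langle\hat d,(1-\lambda V)\Delta\rangle+\chi_n^2/(2\lambda)$. ∎

### C Proof of Theorem 4

Fix $s$ with $W(s)>0$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every sequence of gains in $[0,1]^{\mathcal A}$,

$$\sum_{t=0}^{T-1}\big\langle\pi^*(\cdot|s)-\pi^t(\cdot|s),G^t(s,\cdot)\big\rangle\le\sqrt{T\ln A/2}. \tag{5}$$

Let $\mathbb E_t$ denote expectation given the history before round $t$. By the selection rule, $\mathbb E_tG^t(s,\cdot)$ is within $\delta$ of

$$\sum_n\frac{q_n\hat d_n(s)}{W(s)}\big(1-\lambda V_n^{\pi^t}(s)\big)Q_n^{\pi^t}(s,\cdot).$$

Apply Lemma 3 to $\pi^t$ and average over $n\sim q$. Since $\|\pi^*(\cdot|s)-\pi^t(\cdot|s)\|_1\le2$, we obtain

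$$\eta(\pi^*)-\eta(\pi^t)\le H\sum_{s:W(s)>0}W(s)\Big(\mathbb E_t\big\langle\pi^*(\cdot|s)-\pi^t(\cdot|s),G^t(s,\cdot)\big\rangle+2\delta\Big)+\frac\lambda2+\frac{H\chi^2}{2\lambda}.$$

Take expectations, average over $t$, and use (5). Finally, $\|\hat d_n-d_n^*\|_1\le\chi_n$ by Cauchy–Schwarz, so $\sum_sW(s)\le1+\sum_nq_n\chi_n\le1+\chi$. ∎

### D Proof of Lemma 6

Extend the labeled probe to an infinite i.i.d. sequence independent of $X$. Let $\bar p_j$ be the expectation of $p$ after $j$ steps. Given $p$, the next step performs an update with the pair $(s,a)$ with probability $p(s)\pi(a|s)/C$. These probabilities sum to $1/C$, so

$$\bar p_0=\mu,\qquad\bar p_{j+1}=(1-1/C)\,\bar p_j+\bar p_jP_n^\pi/C.$$

Write $\Pr[X=j]=(1-\theta)\theta^j$, where $\theta/(1-\theta)=C\gamma H$. The expected response $\bar p=\sum_j(1-\theta)\theta^j\bar p_j$ satisfies

$$\bar p=(1-\theta)\mu+\theta\big[(1-1/C)\,\bar p+\bar pP_n^\pi/C\big].$$

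Rearranging and dividing by $1-\theta$ gives $(1+\gamma H)\bar p=\mu+\gamma H\,\bar pP_n^\pi$. Since $1+\gamma H=H$, this is equation (2). ∎

### E Proof of Theorem 7

We first exhibit a random member of the list that satisfies

$$\mathbb E\,\chi^2\le\frac{\epsilon^2}{64H}. \tag{6}$$

We use the fact that a random variable $Y\in[0,B]$ has variance at most $B\,\mathbb EY$.

*Variant I.* Ignore the abort for now, and draw all labels from $\pi^*$. By Lemma 6, $\hat d_n(s)$ is an average of $M$ independent variables in $[0,C\nu(s)]$ with mean $d_n^*(s)$. Its variance is at most $C\nu(s)d_n^*(s)/M$. Hence $\mathbb E\chi_n^2\le C/M$.

*Variant II.* Draw $a_j\sim\pi^*(\cdot|s_j)$. Independently, place $j$ in $J_n$ with probability $d_n^*(s_j)/(C\nu(s_j))\le1$. For fixed $n$ and $s$, the variables

$$Y_j=\gamma C\,\mathbf 1\{j\in J_n\}\,P_n(s|s_j,a_j)$$

are independent and lie in $[0,C^2\nu(s)]$. By (2), their mean is

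$$\gamma(d_n^*P_n^{\pi^*})(s)=d_n^*(s)-(1-\gamma)\mu(s).$$

Thus $\hat d_n(s)$ has mean $d_n^*(s)$ and variance at most $C^2\nu(s)d_n^*(s)/M$. Hence $\mathbb E\chi_n^2\le C^2/M$.

In both variants $\hat d_n(s)=0$ almost surely when $d_n^*(s)=0$, and the choice of $M$ gives (6).

The output is at least as good as every iterate of the run on this random profile. By Theorem 4 and $\mathbb E\chi\le1$, its expected error is at most

$$2H\cdot\frac\epsilon{16H}+\frac\epsilon{16}+\frac\epsilon{16}=\frac\epsilon4.$$

The error is nonnegative, so by Markov's inequality it exceeds $\epsilon$ with probability at most $1/4$. The total probe length has mean $MC\gamma H$, so Variant I aborts with probability at most $1/4$.

The two lists have at most $A^{4MCH}$ and $(2^NA)^M$ members, with $M\le65CH/\epsilon^2$ and $M\le65C^2H/\epsilon^2$ respectively. Each run solves $O(NT)$ linear systems of size $S$. ∎

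### F Proof of Theorem 8

Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. By symmetrization, the left side is at most

$$2\,\mathbb E\sup_\pi\Big|\frac1K\sum_k\sigma_k\eta_{n_k}(\pi)\Big|.$$

Condition on the clients. Lemma 6 gives $\eta_n(\pi)=\mathbb E_\omega\mathbb E_{\mathbf a\sim\pi}\langle p_n(\omega,\mathbf a),\mathcal R^\pi\rangle$, and the law of $(\omega,\mathbf a)$ does not depend on $n$. Since $|\mathcal R^\pi|\le1$,

$$\sup_\pi\Big|\frac1K\sum_k\sigma_k\eta_{n_k}(\pi)\Big|\le\mathbb E_\omega\max_{\mathbf a\in\mathcal A^X}F_{\mathbf a},\qquad F_{\mathbf a}=\frac1K\Big\|\sum_k\sigma_kp_{n_k}(\omega,\mathbf a)\Big\|_1.$$

Fix $\omega$ and $\mathbf a$, and write $p_k=p_{n_k}(\omega,\mathbf a)$. Using $p_k\le C\nu$ and Cauchy–Schwarz,

$$\mathbb E_\sigma F_{\mathbf a}\le\frac1K\sum_s\sqrt{\sum_kp_k(s)^2}\le\frac1K\sum_s\sqrt{C\nu(s)\sum_kp_k(s)}\le\sqrt{\frac CK}.$$

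Changing one sign changes $F_{\mathbf a}$ by at most $2/K$. The bounded differences inequality gives $\mathbb E_\sigma e^{t(F_{\mathbf a}-\mathbb E_\sigma F_{\mathbf a})}\le e^{t^2/(2K)}$. The sub-Gaussian maximal inequality over the $A^X$ labelings then gives

$$\mathbb E_\sigma\max_{\mathbf a}F_{\mathbf a}\le\sqrt{C/K}+\sqrt{2X\ln A/K}.$$

Finally, $\mathbb E\sqrt X\le\sqrt{CH}$, $H\ln A\ge\ln2$, and $2(1/\sqrt{\ln2}+\sqrt2)<6$. ∎

### G Proof of Theorem 9

Fix positive integers $g,b,m$ with $m$ odd, and put $k=gbm$. They remain constant as the formula grows. We split the formula into $k$ blocks on each side, a standard step in reductions from Gap-ETH. We then build a system with concentrability $O(g/H+b)$ whose optimal value reveals satisfiability at accuracy of order $1/\sqrt m$. Detecting a quadratic quantity through the absolute value of a random signed sum is related to the embeddings of Briët et al. (2017).

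**Blocks and labels.** Assign each clause to one of $k$ *left blocks* and each variable to one of $k$ *right blocks*, independently and uniformly. Index the blocks on each side by $[g]\times[bm]$. An *incidence* is a clause together with one of its variables.

The number of incidences between a given left block and a given right block has mean at most $3v/k^2$. Its variance is $O(v)$ because occurrences are bounded. By Chebyshev's inequality, with probability $1-o(1)$ all $k^2$ pairs of blocks have at most $\ell=\lfloor6v/k^2\rfloor$ incidences. The reduction rejects if this fails.

A *label* of a right block assigns values to its variables. A label of a left block chooses, separately for each of its clauses, a satisfying assignment of that clause. A block meets at most $k\ell$ incidences, so it has at most $2^{6v/k}$ labels.

For a left block and a right block, each of the two labels determines a string in $\{0,1\}^\ell$. The string lists that label's values on the incidences between the two blocks, padded with zeros. The pair is *consistent* if the two strings agree.

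If the formula is satisfiable, some labeling makes all pairs consistent. If every assignment violates $\beta v$ clauses, then every labeling disagrees on at least $\beta v$ incidences. At least a fraction $\beta/6$ of the pairs is then inconsistent.

**Seeds.** A *seed* is a list $y=(j_e,j_e',h_e)_{e=1}^m$. The indices $j_e\in[bm]$ are distinct, and so are the indices $j_e'\in[bm]$. Each $h_e$ is one of the functions $w\mapsto\pm(-1)^{\langle u,w\rangle}$ with $u\in\{0,1\}^\ell$. A uniformly random such function takes independent uniform values at any two distinct strings. The set $\mathcal Y$ of seeds has size at most $(bm)^{2m}2^{(\ell+1)m}=O(2^{6v/k})$.

**The system.** The states are an initial state, the $2k$ blocks, the pairs $(y,o)\in\mathcal Y\times\{\pm1\}$, and absorbing states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere.

There are $A=\max\{2^{\lceil6v/k\rceil},2^{g^2}\}$ actions. Through fixed surjections, an action encodes a label at a block and a table $\hat z\in\{\pm1\}^{g\times g}$ at a state $(y,o)$. Thus $SA=O(2^{12v/k})$.

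There are $2g^2$ equally weighted clients $(i,i',z)\in[g]^2\times\{\pm1\}$, with the following transitions.

1. At the initial state, the client stays with probability $\gamma$. Otherwise it moves to a uniform choice among its $2bm$ blocks, namely the left blocks $(i,\cdot)$ and the right blocks $(i',\cdot)$.
2. At the left block $(i,j)$, it draws $y$ uniformly among the seeds with $j_e=j$ for some $e$. Let $w$ be the string that the chosen label determines for the pair $((i,j_e),(i',j_e'))$. The client moves to $(y,z\,h_e(w))$. The rule at its right blocks is symmetric. From all other blocks it moves to *lose*.
3. At $(y,o)$, it moves to *win* if $\hat z_{ii'}=z$ and to *lose* otherwise.

A given index appears on a given side in a fraction $1/b$ of the seeds. Each transition into a state $(y,o)$ therefore has probability at most $b/|\mathcal Y|$, and (3) is at most

$$1+\frac{2k}{2bmH}+2b+2=\frac gH+2b+3. \tag{7}$$

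**The optimal value.** The time $\tau$ of arrival at a block satisfies $\mathbb E\gamma^\tau=\gamma/(1+\gamma)$ and is independent of what follows. Hence

$$\eta(\pi)=\zeta\Pr[\text{win}],\qquad\zeta=\frac{\gamma^3}{1+\gamma}\ge\frac1{12}.$$

A trajectory visits exactly one block and one state $(y,o)$. So $\eta$ is affine in each row of $\pi$, and some deterministic policy is optimal.

Fix the labels. For each client, $y$ is uniform on $\mathcal Y$. Given $y$, the visited block is uniform among the $2m$ blocks that $y$ names for this client. Let $w_e,w_e'$ be the two strings of the pair $((i,j_e),(i',j_e'))$, and put

$$Z=\frac1m\sum_{e=1}^m\frac{h_e(w_e)+h_e(w_e')}2.$$

Given $(i,i',y)$, the sign $z$ is uniform, and for either value of $z$ we have $o=z$ with probability $(1+Z)/2$. The best guess of $z$ from $o$ is correct with probability $(1+|Z|)/2$. The table $\hat z$ has a separate entry for each $(i,i')$, so all best guesses can be made at once. The best value for these labels is therefore $\frac\zeta2(1+\mathbb E|Z|)$.

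Given the pairs, the $m$ summands of $Z$ are independent. A consistent pair contributes a uniform sign. An inconsistent pair contributes $0$ with probability $1/2$ and a uniform sign otherwise. Let $J$ be the number of nonzero summands. Let $B_j$ be a simple random walk after $j$ steps, and put $\rho(j)=\mathbb E|B_j|$. Then $\mathbb E|Z|=\mathbb E\rho(J)/m$.

We have $\rho(j+1)-\rho(j)=\Pr[B_j=0]$. For even $j<m$ this is at least $1/\sqrt{2m}$, because $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$ for $r\ge1$. Since $m$ is odd, at least half of the integers $J,\dots,m-1$ are even. Hence

$$\rho(m)-\rho(J)\ge\frac{m-J}{2\sqrt{2m}}.$$

If the formula is satisfiable, the optimal value is $\eta_0=\frac\zeta2(1+\rho(m)/m)$. In the other case, each of the $m$ pairs is uniform among all $k^2$ pairs, so $\mathbb E[m-J]\ge m\beta/12$ for every labeling. Then

$$\max_\pi\eta(\pi)\le\eta_0-\frac\beta{576\sqrt{2m}}<\eta_0-\frac\beta{1000\sqrt m}. \tag{8}$$

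So when $\epsilon\le\beta/(1000\sqrt m)$, evaluating an $\epsilon$-optimal policy distinguishes the two cases. The error is one-sided, and a few repetitions make it smaller than $1/3$.

**Part (a).** Take $g=\lfloor CH/4\rfloor$ and $b=\lfloor C/4\rfloor$. Let $m$ be the largest odd integer not exceeding $(\beta/(1000\epsilon))^2$, which exists if $\epsilon_0\le\beta/1000$. By (7) and $C\ge12$, the system is $C$-concentrable. It has $2g^2\le C^2H^2$ clients. Moreover, $k\ge c_1C^2H/\epsilon^2$ for some $c_1>0$ that depends only on $\beta$.

Building the system, running an algorithm of the kind described in (a), and evaluating its output takes time

$$(SA)^{O(1+cC^2H/\epsilon^2)}=2^{O((1/k+c/c_1)v)},$$

where the constants in the exponents are absolute. For small enough $c$ and $\epsilon_0$, this contradicts Gap-ETH.

**Part (b).** Take $g=m=1$, so there are two clients and $k=b$. Under every policy, each block is reached with probability $1/(2b)$, and each state $(y,o)$ with probability at most $1/|\mathcal Y|$. Hence $\sum_s\max_{n,\pi}d_n^\pi(s)\le1+1+2+2=6$. By (8), a polynomial-time algorithm would decide the formula in time $2^{O(v/b)}$, with a constant in the exponent that is independent of $b$. A large $b$ contradicts Gap-ETH. ∎

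### H Proof of Theorem 10

Put $\tau=48\epsilon\le1/2$ and $\ell=\lfloor\ln A/(8\tau^2)\rfloor$, so that $\ell\ge\ln A/(16\tau^2)$. We need a property of random sign polytopes. Results of this type are known (Litvak et al., 2005), and we include a short proof.

**Lemma 11.** *There are vectors $f(a)\in\{\pm1\}^\ell$, $a\in\mathcal A$, whose convex hull contains $[-\tau,\tau]^\ell$.*

*Proof.* By the separation theorem, it suffices that the vectors meet every set

$$E_z=\{f\in\{\pm1\}^\ell:\langle z,f\rangle\ge\tau\},\qquad\|z\|_1=1.$$

Consider the product measure with means $2\tau\,\mathrm{sign}(z_i)$. Under it, $\langle z,f\rangle$ is at most $1$ and has mean $2\tau$, so $E_z$ has probability at least $\tau$. Its density with respect to the uniform measure has second moment at most $(1+4\tau^2)^\ell\le\sqrt A$. By Cauchy–Schwarz, the uniform probability of $E_z$ is at least $\tau^2/\sqrt A$.

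Thus $A$ independent uniform vectors all miss $E_z$ with probability at most $\exp(-\tau^2\sqrt A)$. With $x=\frac18\ln A$, and using $A\ge\tau^{-24}$,

$$\ell^2+1\le(1+x^2)\tau^{-4}\le A^{1/4}\tau^{-4}\le\tau^2\sqrt A.$$

Halfspaces cut at most $2\sum_{i\le\ell}\binom{2^\ell-1}i\le2^{\ell^2+1}$ distinct subsets from the cube (Cover, 1965). A union bound finishes the proof. ∎

**The family.** Let $D=\lfloor CH/2\rfloor$. The states are an initial state, $D$ test states, and *win* and *lose* as in Appendix G. There are $N=D\ell$ equally weighted clients $(x,i)\in[D]\times[\ell]$. Each has a sign $\sigma_{x,i}$, and the family consists of all choices of signs.

At the initial state, client $(x,i)$ stays with probability $\gamma$ and otherwise moves to test state $x$. At any test state, action $a$ takes it to *win* if $f_i(a)=\sigma_{x,i}$ and to *lose* otherwise. Expression (3) equals $3+D/H\le C$. The returns are

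$$\eta_{x,i}(\pi)=\frac\zeta2\big(1+\sigma_{x,i}F_{x,i}(\pi)\big),\qquad F_{x,i}(\pi)=\sum_a\pi(a|x)f_i(a),\qquad\zeta=\frac{\gamma^2}{1+\gamma}\ge\frac16.$$

By Lemma 11, every array in $[-\tau,\tau]^{D\times\ell}$ equals $F(\pi)$ for some policy $\pi$. Since $N\ge CH\ln A/(64\tau^2)$, a small enough $c$ ensures $K\le N/128$.

**Part (a).** The policy with $F=\tau\sigma$ shows that $\eta(\pi^*)\ge\frac\zeta2(1+\tau)$. Draw the signs independently and uniformly. Let $\mathcal K$ be the set of contacted clients and $\hat\pi$ the output. Given everything the algorithm has seen, the remaining signs are still uniform. They therefore contribute zero in expectation to $\sum_{x,i}\sigma_{x,i}F_{x,i}(\hat\pi)$.

The contacted clients contribute at most

$$\max_{\mathbf a\in\mathcal A^D}\sum_{(x,i)\in\mathcal K}\sigma_{x,i}f_i(a_x).$$

For each fixed $\mathbf a$, this sum, taken in the order of contact, is a martingale with at most $K$ increments of size one. The sub-Gaussian maximal inequality bounds the expected maximum by

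$$\sqrt{2KD\ln A}\le N\sqrt{\frac{\ln A}{64\ell}}\le\frac{N\tau}2.$$

Hence $\mathbb E\,\eta(\hat\pi)\le\frac\zeta2(1+\tau/2)$. For some choice of signs, the expected error is at least $\zeta\tau/4\ge2\epsilon$.

**Part (b).** Choose policies $\pi^\pm$ with $F_{x,i}=0$ on the selected clients and $F_{x,i}=\pm\tau\sigma_{x,i}$ on the others. Both have return $\zeta/2$ on every selected client. At least half of the clients are not selected, so $\eta(\pi^+)-\eta(\pi^-)\ge\zeta\tau/2\ge4\epsilon$. ∎
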